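# Broadcasting with side information: a short proof of the unbounded gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender holds $n$ blocks of $t$ bits and broadcasts one message to several receivers, each of whom wants one block and knows some of the others. Several receivers may want the same block. Alon, Hassidim, Lubetzky, Stav and Weinstein constructed networks in which the cost $\beta_1$ of one instance with one-bit blocks is arbitrarily large, although many independent instances can be served with fewer than 3 bits each. Their proof uses the Lovász–Kneser theorem and the theory of fractional colorings.

We give a short, self-contained proof of this theorem, including its growth rate $\beta_1=\Theta(\log\log n)$. The lower bound comes from one telescoping sum for matrices over $\mathbb F_2$, and the upper bound from one explicit set of input words. The constant 3 can be replaced by any constant greater than 2. We also include direct proofs of the same authors' formula for the cost of independent instances, and of their separation between that cost and the rate for long blocks.

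## 1 Introduction

In the source coding problem of Birk and Kol [5], a sender broadcasts to receivers who already hold parts of the data. The sender knows which parts each receiver holds, and tries to use this to shorten the message. We work with the version studied by Alon, Hassidim, Lubetzky, Stav and Weinstein [1].

A *broadcast network* is a directed hypergraph $H=(V,E)$ with $|V|=n\ge1$. The input is a word $x=(x_v)_{v\in V}$ of $t$-bit blocks. An edge $(v,J)$, where $J\subseteq V\setminus\{v\}$, stands for a receiver who wants $x_v$ and knows the blocks indexed by $J$. Two words $x,y$ are *confusable* if, for some edge $(v,J)$, they agree on $J$ and differ at $v$. All receivers can decode exactly when confusable words get different codewords, and such an assignment of codewords is called a *code* (see [1, 3]).

Let $\beta_t(H)$ be the least number of bits needed to write the codewords of a code, and let $k\cdot H$ consist of $k$ disjoint copies of $H$. The rate for long blocks and the rate for independent copies are
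$$\beta(H)=\lim_{t\to\infty}\frac{\beta_t(H)}{t},\qquad \beta^*(H)=\lim_{k\to\infty}\frac{\beta_1(k\cdot H)}{k}.$$
Both limits exist by subadditivity, and $\beta\le\beta^*\le\beta_1$.

### 1.1 Results

For $t=1$, call a set of words *independent* if no two of them are confusable, and let $\gamma$ be the largest size of such a set. The first theorem expresses $\beta^*$ in terms of $\gamma$.

**Theorem 1.1** ([1, Theorem 1.1]). *For every network $H$ and every $k\ge1$, a code $\mathcal C$ for $k\cdot H$ with one-bit blocks and the fewest possible codewords satisfies*
$$\left(\frac{2^n}{\gamma}\right)^k\le|\mathcal C|\le\left\lceil\left(\frac{2^n}{\gamma}\right)^k kn\ln2\right\rceil .$$
*Consequently $\beta^*(H)=n-\log_2\gamma$.*

The separating examples of [1] are built from graphs. For a graph $G$ on $V$, let $H(G)$ have the edge $(u,V\setminus\{u,v\})$ for each ordered pair of adjacent vertices $u,v$. Let $G_{d,r}$ be the graph on $\mathbb Z_2^d$ in which two vectors are adjacent when their Hamming distance is at least $d-2r$.

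The main theorem says that $\beta^*<3$ is compatible with arbitrarily large $\beta_1$. We prove it in the following form.

**Theorem 1.2** (cf. [1, Theorem 1.3]). *Let $r\ge1$ and $d>(4r+2)^2$ be integers. The network $H=H(G_{d,r})$, which has $n=2^d$ blocks, satisfies*
$$\beta(H)=2,\qquad \beta^*(H)\le 2-\log_2\Big(1-\frac{2r+1}{\sqrt d}\Big)<3,\qquad \beta_1(H)\ge\log_2(r+1).$$

Thus, for every $C$ and every $\varepsilon>0$, an explicit network has $\beta=2$, $\beta^*<2+\varepsilon$ and $\beta_1>C$. Taking $d>100$ and $r=\lfloor\sqrt d/5\rfloor$ gives $\beta^*<3$ and $\beta_1=\Theta(\log\log n)$, as in [1]. The matching upper bound on $\beta_1$ is in Remark 3.5.

Complete graphs separate the other pair of parameters.

**Theorem 1.3** ([1, Theorem 1.4]). *For $n\ge2$, the network $H=H(K_n)$ has $\beta(H)=2$ and $\beta^*(H)\ge\log_2(n+1)$. If $n+1$ is a power of 2, then $\beta^*(H)=\beta_1(H)=\log_2(n+1)$.*

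The contribution of this paper is the proof of Theorem 1.2. The proofs of Theorems 1.1 and 1.3 are shortened forms of those in [1]. None of the proofs relies on a cited result.

### 1.2 Related Work

The networks above are those of [1], with the distance threshold left as a parameter. The graph $G_{d,r}$, and the use of a Hamming ball as a large independent set in it, also underlie Kříž's earlier example in recurrence theory [12]; see Griesmer's exposition [10]. Theorem 1.1 is an instance of results of McEliece and Posner [15] and of Berge and Simonovits [4].

In [1], the lower bound on $\beta_1$ is obtained by finding a Kneser graph inside $G_{d,r}$ and applying Lovász's theorem [13]. The exposition [10] takes the same route. The short proofs of Lovász's theorem by Bárány [2] and Greene [9] assume the Borsuk–Ulam theorem. Matoušek's combinatorial proof [14] instead uses a signed labeling and the path-following argument for Tucker's lemma. Here Lemma 3.2 replaces both the Kneser theorem and the result behind it. Its proof needs no triangulation, chain complex or case analysis. We lose a factor of about 2 in the number of codewords, which is about one bit in $\beta_1$.

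For the upper bound, [1] transfers a fractional coloring from the graph to the network by averaging over translates and splitting words by their weight modulo 3. We define the independent set directly, using one parity check.

Lemma 3.2 is a discrete form of the Borsuk–Ulam theorem, and we apply it as in the usual derivation of the Lyusternik–Shnirelman covering theorem. Its proof condenses the classical parity induction over hemispheres (Fan [8], Walker [17]), with a matrix product playing the part of a cup product. The closest recent argument is Djaljapayan's [7], which counts paths in faces of the cube modulo 2 to reprove a theorem of Wu and Yang [18] on antipodal edge colorings. The use of a commutator as a differential comes from Connes [6], and a cube matrix whose square is scalar is familiar from Huang [11].

## 2 Codes for disjoint copies of a network

Throughout this section, blocks consist of one bit.

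***Proof of Theorem 1.1.*** Two words for $k\cdot H$ are confusable exactly when their restrictions to some copy are confusable. An independent set for $k\cdot H$ therefore projects to an independent set in each copy, and has at most $\gamma^k$ elements. The words sharing a codeword form an independent set, so $|\mathcal C|\ge 2^{kn}/\gamma^k$.

Conversely, let $A$ be an independent set of size $\gamma$ for $H$. Then $A^k$ is independent for $k\cdot H$. So are its translates in $\mathbb Z_2^{kn}$, since confusability of $x$ and $y$ depends only on $x+y$. Put $p=(\gamma/2^n)^k$, and choose $N=\lceil p^{-1}kn\ln2\rceil$ translates uniformly and independently. The expected number of uncovered words is
$$2^{kn}(1-p)^N<2^{kn}e^{-pN}\le1,$$
so some $N$ translates cover all words. Encode a word by the index of the first translate containing it.

The formula for $\beta^*$ follows by taking logarithms and letting $k\to\infty$. ∎

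## 3 The gaps between $\beta$, $\beta^*$ and $\beta_1$

We write $|v|$ for the Hamming weight of $v$. For one-bit blocks, $e_v$ denotes the input word whose only nonzero block is $x_v$. In $H(G)$, two such words $x,y$ are confusable exactly when
$$x+y\in\{e_u,\ e_u+e_v\}\quad\text{for some adjacent }u,v. \tag{1}$$

### 3.1 Proof of Theorem 1.3

**Claim 3.1.** *If $G$ has at least one edge, then $\beta(H(G))=2$.*

*Proof.* The $2^{2t}$ words supported on the two ends of an edge are pairwise confusable, so $\beta_t\ge2t$.

For the upper bound, number the vertices $1,\dots,n$, read the blocks as integers in $[0,2^t)$, and send $\sum_i x_i$ and $\sum_i ix_i$. This takes $2t+O(\log n)$ bits. A receiver missing only $x_i$ and $x_j$ learns $x_i+x_j$ and $ix_i+jx_j$, and solves for both blocks. ∎

In $H=H(K_n)$, the $n+1$ words of weight at most 1 are pairwise confusable by (1). Their $k$-tuples give $(n+1)^k$ pairwise confusable words for $k\cdot H$, so $\beta^*(H)\ge\log_2(n+1)$.

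If $n=2^d-1$, index the blocks by the nonzero vectors of $\mathbb Z_2^d$ and send $\sum_v x_vv$. Any two of these vectors are linearly independent, so every receiver can decode and $\beta_1(H)\le d$. This proves Theorem 1.3. ∎

### 3.2 Proof of Theorem 1.2

Let $Q=\mathbb Z_2^d$, and let $\mathbf 1$ be the all-ones vector. A function $f:Q\to\mathbb F_2$ is *odd* if $f(v+\mathbf 1)=f(v)+1$ for all $v$. A *walk* is a sequence of points of $Q$ in which consecutive points differ in one coordinate.

**Lemma 3.2.** *For any odd functions $f_1,\dots,f_r$ there is a walk $v_0,\dots,v_r$ such that $f_i(v_{i-1})\ne f_i(v_i)$ for $i=1,\dots,r$.*

*Proof.* Let $p_j\in Q$ consist of $j$ ones followed by $d-j$ zeros, so that $p_0,\dots,p_d$ is a walk from $0$ to $\mathbf 1$. We use matrices over $\mathbb F_2$ with rows and columns indexed by $Q\times Q$. Let $S_{a,b}$ be the permutation matrix of translation by $(a,b)$, and let $F_i$ be the diagonal matrix with entry $f_i(y+z)$ at $(y,z)$. Put
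$$T=\sum_{j=1}^d S_{p_j,\,p_{j-1}},\qquad D_i=TF_i+F_iT .$$
If $D_i$ has a nonzero entry in row $(y,z)$ and column $(y',z')$, then $y+z$ and $y'+z'$ differ in one coordinate, and $f_i$ takes different values on them. It therefore suffices to show that $D_1\cdots D_r\ne0$.

Let $\sigma(M)$ be the sum of the entries of $M$ in the rows $\{0\}\times Q$ and the columns $Q\times\{0\}$. Translation by $(0,b)$ preserves this set of rows, and translation by $(a,0)$ preserves this set of columns. Hence, for every $M$,
$$\sigma(S_{a,b}M)\text{ does not depend on }b,\qquad \sigma(MS_{a,b})\text{ does not depend on }a. \tag{2}$$
We prove by induction on $r$ that $\sigma(D_1\cdots D_r)=1$, starting from $\sigma(I)=1$.

Write $Y=D_2\cdots D_r$ and $X=F_1Y$. The summands of $T$ are commuting involutions, so $T^2=dI$ over $\mathbb F_2$. It follows that $TD_i=dF_i+TF_iT=D_iT$. Thus $T$ commutes with $Y$, and
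$$D_1Y=TX+XT .$$
Each $S_{a,a}$ commutes with $T$ and with every $F_i$, so we may put $g(a)=\sigma(S_{a,a}X)=\sigma(XS_{a,a})$. By (2),
$$\sigma(D_1Y)=\sigma(TX)+\sigma(XT)=\sum_{j=1}^d\big(g(p_j)+g(p_{j-1})\big)=g(\mathbf 1)+g(0).$$

Finally, let $P=S_{\mathbf 1,0}$. We have $PTP=T$, and $PF_iP=F_i+I$ because $f_i$ is odd. Therefore $PD_iP=D_i$ and $PXP=X+Y$. Using (2) again,
$$g(\mathbf 1)=\sigma(PX)=\sigma(PXP)=\sigma(X)+\sigma(Y)=g(0)+\sigma(Y).$$
So $\sigma(D_1Y)=\sigma(Y)$, which equals 1 by induction. ∎

Now let $H=H(G_{d,r})$ with $d>(4r+2)^2$, and let the blocks consist of one bit.

**Claim 3.3.** *Every code for $H$ has more than $r$ codewords.*

*Proof.* Suppose that all codewords lie in $\{1,\dots,r\}$, and color $v\in Q$ by the codeword of $e_v$. By (1), points of the same color are at distance less than $d-2r$.

Let $N_i$ be the set of points within distance $r$ of some point of color $i$. Any two points of $N_i$ are at distance less than $d$, so $N_i$ contains no pair $v,v+\mathbf 1$. Hence some odd function $f_i$ equals 1 throughout $N_i$.

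Take the walk given by Lemma 3.2, and let $i$ be the color of $v_0$. The whole walk lies in $N_i$, so $f_i$ is constant on it, a contradiction. ∎

**Claim 3.4.** *With $\delta=(2r+1)/\sqrt d$, we have $\gamma\ge(1-\delta)2^{n-2}$.*

*Proof.* Let $B=\{v\in Q:|v|<d/2-r\}$, and define
$$A=\Big\{x\in\mathbb Z_2^{Q}:\ \sum_v x_v=0\ \text{ and }\ \sum_v x_vv\in B\Big\},$$
where the sums are taken in $\mathbb Z_2$ and in $Q$, respectively. Let $x,y\in A$. The parity condition rules out $x+y=e_u$. If $x+y=e_u+e_v$, then $u+v$ is a sum of two elements of $B$. In that case $|u+v|<d-2r$, so $u$ and $v$ are not adjacent. By (1), $A$ is independent.

The linear map $x\mapsto(\sum_v x_v,\sum_v x_vv)$ sends $e_v$ to $(1,v)$, and hence is onto $\mathbb Z_2\times Q$. Thus $|A|=2^n|B|/2^{d+1}$.

The sets $B$ and $B+\mathbf 1$ contain all of $Q$ except for the vectors of at most $2r+1$ middle weights. Each weight accounts for at most $2^d/\sqrt d$ vectors, since for $s=\lceil d/2\rceil$,
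$$\left(2^{-d}\binom{d}{s}\right)^2=\prod_{i=1}^s\Big(\frac{2i-1}{2i}\Big)^2\le\prod_{i=1}^s\frac{2i-1}{2i+1}<\frac1d .$$
So $|B|\ge(1-\delta)2^{d-1}$, and the claim follows. ∎

Claim 3.1 gives $\beta(H)=2$, and Claim 3.3 gives $\beta_1(H)\ge\log_2(r+1)$. Since $\delta<1/2$, Claim 3.4 and Theorem 1.1 give $\beta^*(H)\le2-\log_2(1-\delta)<3$. This proves Theorem 1.2. ∎

**Remark 3.5.** These networks satisfy $\beta_1(H)\le\log_2\log_2 n+O(1)$. Indeed, $B$ contains more than a quarter of $Q$, so as in Section 2 some $\lceil4\ln n\rceil$ translates of $B$ cover $Q$. No translate contains an edge of $G_{d,r}$, so this gives a proper coloring $c$ with $O(\log n)$ colors. Name the colors by distinct nonzero binary vectors of length $\log_2\log_2n+O(1)$, and send $\sum_v x_vc(v)$. The two blocks missing at any receiver have linearly independent colors, so the receiver can decode.

## 4 Conclusions and open problems

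- The proof also gives smaller examples, in the spirit of Schrijver's subgraphs of Kneser graphs [16]. Since $\sigma(D_1\cdots D_r)=1$, the walk in Lemma 3.2 can be taken to come from $r$ steps of $T$ leading from some $(0,z)$ to some $(y,0)$. Its starting point $v_0=z$ is then a sum of $r$ of the vectors $p_j$, with repetitions allowed. Claim 3.3 needs only $v_0$ to have a color, so it remains true for the subgraph induced on these sums, which has $n\le(d+1)^r$ vertices. Passing to this subgraph does not increase $\beta^*$, as the deleted blocks can be set to zero. With $d=(4r+2)^2+1$ we obtain networks with $\beta^*<3$ that need $\Omega(\log n/\log\log n)$ codewords, compared with $\Omega(\sqrt{\log n})$ in [1].

- By Theorem 1.1 with $k=1$, a network with bounded $\beta^*$ needs only $O(n)$ codewords. This bound is exponentially far from the examples, as noted in [1], and the present argument does not close that gap.

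- The networks in Theorem 1.2 have many receivers for each block. It is asked in [1] whether the gap can also be unbounded when each block has exactly one receiver. Our proof does not address that case.
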